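# The Minimax False Discovery Exponent of Compressive Target Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the worst-case positive false discovery rate (pFDR) of dictionary-based target detection can decay with the number $K$ of projection measurements. Krishnamurthy, Willett and Raginsky proved a bound of order $p_{\min}^{-1}(1+s/4)^{-K/2}$, where $p_{\min}$ is the smallest prior probability and $s$ measures the separation of the targets per measurement. We show that a reweighted nearest-neighbor detector achieves $2\sqrt2\,(1+s/2)^{-K/4}$ for every $K$, every prior and every dictionary, however large. This is one member of a family of bounds whose envelope is the exact minimax exponent at every dictionary growth rate. The converse covers all classifiers and all sensing matrices, including those designed for the dictionary. We also obtain a prior-free bound on the miss probabilities of the original maximum a posteriori (MAP) detector, with the exact exponent for $s\le6$ and $s\ge12$. The MAP detector attains the minimax exponent precisely when $s$ is at least a threshold near $107$.

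## 1 Introduction

A compressive imager records a few linear projections of each spectrum or frame in a scene. When the aim is to locate known materials, detection can be carried out on the projections themselves. The designer then needs to know how many measurements will keep false discoveries below a given level, whichever target the user asks about.

Krishnamurthy, Willett and Raginsky [1] gave such a guarantee in the presence of a Gaussian background. Their bound deteriorates as the dictionary grows, a single rare target can make it vacuous, and it has no accompanying converse. We remove the dependence on rare targets and find the best possible exponent.

### 1.1 Problem formulation

We use the model of [1]. The dictionary consists of $m\ge2$ unit vectors $f^{(1)},\dots,f^{(m)}\in\mathbb R^N$ with minimum distance $d_{\min}$. After the whitening step recalled in Sec. 2, the observations are
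$$y_i=\alpha_iAf_i^*+n_i,\qquad i=1,\dots,M,\tag{1}$$
where

- the $f_i^*$ are independent, and $f_i^*=f^{(j)}$ with known probability $p_j>0$;
- the strengths $\alpha_i\ge\alpha_{\min}>0$ are known;
- $A\in\mathbb R^{K\times N}$, with $K<N$, is the sensing matrix;
- the $n_i\sim\mathcal N(0,\mathbf I)$ are independent of each other and of the targets.

A choice of dictionary, priors and strengths is an *instance*. It has *separation* $s>0$ if $\alpha_{\min}^2d_{\min}^2\ge sK$. A *classifier* assigns a label $\hat\jmath_i=\hat\jmath_i(y_i)$ to each location. The null hypothesis $f_i^*=f^{(j)}$ is rejected when $\hat\jmath_i\ne j$.

Throughout, $\phi$ is the standard normal density in the dimension of its argument, logarithms are natural, and $\psi(v)=\frac12(v-1-\log v)$.

### 1.2 Performance metric

For target $j$, let $T_j$ count the rejections and $V_j$ the false rejections. As in [1, 10], put
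$$\mathrm{pFDR}^{(j)}=\mathbb E[V_j/T_j\mid T_j>0],\qquad \mathrm{pFDR}_{\max}=\max_j\mathrm{pFDR}^{(j)}.$$
For the converses, a classifier that never rejects $j$ is granted $\mathrm{pFDR}^{(j)}=0$. Define the miss and rejection probabilities
$$a_{ij}=\mathbb P(f_i^*=f^{(j)},\ \hat\jmath_i\ne j),\qquad r_{ij}=\mathbb P(\hat\jmath_i\ne j).$$
By independence, the conditional mean of $V_j/T_j$ given the set of rejected locations is the average of $a_{ij}/r_{ij}$ over that set (compare [1, App. B]). Therefore
$$\min_i a_{ij}\ \le\ \mathrm{pFDR}^{(j)}\ \le\ \max_{i:\,r_{ij}>0}a_{ij}/r_{ij}.\tag{2}$$

### 1.3 Previous investigations

Haupt et al. [2] and Davenport et al. [3] bound the error probability of compressive classification by a union bound over the dictionary. Building on [2], Theorems 2 and 3 of [1] provide a matrix for which the MAP detector satisfies
$$\mathrm{pFDR}_{\max}\le\frac1{p_{\min}}\left(\frac{1-p_{\max}}{1-p_{\min}}\Big(1+\frac s4\Big)^{K/2}-\frac1{p_{\min}}\right)^{-1}+\frac{2(1-p_{\max})}{\epsilon^2}e^{-(K+N)\epsilon^2/2}.\tag{3}$$
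Here $0<\epsilon<1-p_{\max}$, and the hypotheses force $(1+s/4)^{K/2}>2/p_{\min}$. The right side of (3) is at least $m(1+s/4)^{-K/2}$. We know of no published improvement of (3) or converse to it. Measurement design has been studied for sparse signal detection [5] and for low-rank Gaussian classes in vanishing noise [4], under different models and error criteria.

The closest exponents arise for typical random codes, studied by Barg and Forney [7] and, on Gaussian channels, by Merhav [8]. At low rates those exponents are governed by the closest of about $m^2$ pairs, and the same effect drives our Theorem 2. Those works concern the average error of independently drawn codewords. Here the projected targets are dependent, the criterion is a maximum over targets, and the matrix may be chosen after the dictionary.

We borrow several tools.

- Balancing pairwise tests with a Perron–Frobenius eigenvector is due to Goldenshluger, Juditsky and Nemirovski [6, Prop. 3.3]. The fractional moment in Appendix A is the device of Gallager's expurgated bound [9].
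- Our MAP analysis uses Eldan's decomposition theorem [11, 12] and the Gaussian limit of random projections [13]. Reeves and Pfister [14] combined such a limit with a row-by-row analysis in random linear estimation.
- The MAP converse uses $\varepsilon$-nets [15] and the tilting method of Shannon, Gallager and Berlekamp [16].

### 1.4 Contributions

- A *nonasymptotic bound* that is free of the priors and needs no lower bound on $K$ (Theorem 1).
- A *matching converse* over all matrices and classifiers, which gives the exact minimax exponent (Theorem 2).
- A *prior-free exponent for the MAP detector* of [1], together with a converse (Theorems 3 and 4). These two match except possibly for $6<s<12$.

## 2 Whitening and admissible sensing matrices

The raw measurements in [1] are $\Phi(\alpha_if_i^*+b_i)+w_i$. The Gaussian background $b_i$ has covariance $\Sigma_b$, and the sensor noise $w_i$ has covariance $\sigma^2\mathbf I$. Centering and whitening give (1) with $A=(\Phi\Sigma_b\Phi^T+\sigma^2\mathbf I)^{-1/2}\Phi$. By [1, Theorem 1], every $A$ with $\|A\|^2\lambda_{\max}(\Sigma_b)<1$ arises in this way.

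We call $A$ *admissible* if $\|A\|^2\le N/K$. Admissible matrices are realizable whenever $\lambda_{\max}<K/N$. This is weaker than the condition $\lambda_{\max}<(1+\epsilon)^{-2}(1+\sqrt{N/K})^{-2}$ required for (3).

Conversely, whitening always gives $A\Sigma_bA^T\preceq\mathbf I$. For $\Sigma_b=(K/N)\mathbf I$, every $\Phi$ therefore yields an admissible $A$, and our converses apply to every physical design. Other background levels amount to rescaling $s$.

## 3 Dictionary signal detection

### 3.1 Decision rule

Given weights $\omega_l\ge0$, consider the rule
$$\hat\jmath_i=\arg\max_l\ \omega_l\,\phi(y_i-\alpha_iAf^{(l)}).\tag{4}$$
The MAP detector takes $\omega_l=p_l$ and minimizes the average error. We instead choose weights that equalize the guarantees for the different targets.

Fix a level $\delta$, let $\mathcal S=\{j:p_j\ge\delta\}$, and suppose that $|\mathcal S|\ge2$. The remaining case is treated in Appendix A. For distinct $j,l\in\mathcal S$ put
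$$w_j=\frac{p_j}{p(\mathcal S)-p_j},\qquad \kappa_{jl}=e^{-\alpha_{\min}^2\|A(f^{(j)}-f^{(l)})\|^2/8},\qquad \Gamma_{jl}=\sqrt{w_jw_l}\,\kappa_{jl},$$
where $p(\mathcal S)=\sum_{j\in\mathcal S}p_j$, and let $\Gamma_{jj}=0$. Let $h$ be a positive Perron eigenvector of $\Gamma$. The *balanced detector* is (4) with $\omega_j=w_jh_j^2$ on $\mathcal S$ and $\omega_j=0$ elsewhere.

A target outside $\mathcal S$ is never declared, so its pFDR equals its prior, which is below $\delta$. If $p_{\min}\ge\delta$, no target is left out.

### 3.2 An achievable bound on the worst-case pFDR

**Theorem 1.** *For every $1\le K<N$, every instance with separation $s$ and every $\theta\ge0$, there are an admissible $A$ and a rule of the form (4) such that*
$$\mathrm{pFDR}_{\max}\le2\sqrt2\binom m2^{\theta/2}\left(1+\frac{s}{2(1+\theta)}\right)^{-(1+\theta)K/4}.\tag{5}$$

The proof is in Appendix A. We note three consequences.

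1. At $\theta=0$ the bound is $2\sqrt2\,(1+s/2)^{-K/4}$. It involves neither $m$, $N$ nor the priors.
2. At $\theta=1$ it is at most $2m(1+s/4)^{-K/2}$. This recovers (3) within a factor of two, with $m$ in place of $1/p_{\min}$ and without the additive term or the side conditions.
3. Large values of $\theta$ show that dictionaries of subexponential size achieve the exponent $s/8$. The exponent in (3) is at most $\frac12\log(1+s/4)$.

### 3.3 A matching converse

Our asymptotic statements concern fixed $s$ and the compressive regime
$$K\to\infty,\qquad N/K\to\infty,\qquad \log N=o(K).\tag{6}$$
For $R\in(0,\infty]$, let $\mathcal P_K(s,R)=\sup\inf\mathrm{pFDR}_{\max}$. The supremum is over instances with separation $s$ and $m\le e^{KR}$. The infimum is over admissible matrices and all classifiers. Put
$$E_0=\tfrac14\log(1+s/2),\qquad R_0=E_0-\frac{s}{4(2+s)}.$$

**Theorem 2.** *In the regime (6),*
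$$\lim_{K\to\infty}-\frac1K\log\mathcal P_K(s,R)=E(s,R):=\begin{cases}R+sv_R/8,&R\le R_0,\\ E_0,&R\ge R_0,\end{cases}$$
*where $v_R\in(0,1)$ solves $\psi(v_R)=2R$. The bound (5) attains this exponent for a suitable $\theta$.*

The proof is in Appendix B. The theorem has the following implications.

1. For $m=e^{KR}$, the exponent of (3) is at best $\frac12\log(1+s/4)-R$. This line touches $E(s,R)$ at one rate and lies strictly below it at every other rate.
2. The matrix in Theorem 1 is drawn from a rotation-invariant ensemble. On the worst dictionaries, no amount of design improves its exponent.
3. The hardest instances need only about $e^{KR_0}$ targets. Further targets cause more confusions, but each carries less prior mass. In particular, the flat part of the curve is a property of the pFDR and does not imply a small average error.

## 4 Extension to the MAP detector

We now ask how much of this improvement is available without changing the detector of [1]. A union bound no longer suffices, because many rare targets can jointly mask a common one. For $\lambda\in[0,1]$ define
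$$C_\lambda(r)=\tfrac12\log(1+\lambda r)-\tfrac\lambda2\log(1+r),\qquad F_1(\lambda)=C_\lambda(s),\qquad F_2(\lambda)=\tfrac{1-\lambda}2\log(1+\lambda s/2).$$
Let $E_1=\max_\lambda F_1$ and $E_2=\max_\lambda F_2$, and put
$$E^-=\min\Big\{E_0,\ \max_\lambda\min\{F_1(\lambda),F_2(\lambda)\}\Big\},\qquad E^+=\min\{E_0,E_1,E_2\}.$$

**Theorem 3.** *In the regime (6) there is a sequence $a_K=e^{-K(E^--o(1))}$ with the following property. Every instance with separation $s$ has an admissible $A$ for which the MAP detector satisfies $a_{ij}\le a_K$ for all $i,j$. If the second largest prior $p_{(2)}$ exceeds $a_K$, then*
$$\mathrm{pFDR}_{\max}\le\frac{a_K}{p_{(2)}-a_K}.$$
*If all priors are equal, then $\mathrm{pFDR}_{\max}\le4a_K$.*

**Theorem 4.** *In the regime (6) there are instances with separation $s$ and $p_{(2)}\ge1/4$ on which the MAP detector has $\mathrm{pFDR}_{\max}\ge e^{-K(E^++o(1))}$ for every admissible $A$.*

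**Corollary 1.** *We have $E^-=E^+$ for $s\le6$ and for $s\ge12$. The equation $E_2=E_0$ has a unique positive root $s_c$. Over instances with $p_{(2)}\ge1/4$, the MAP detector attains the minimax exponent $E_0$ if and only if $s\ge s_c$.*

The proofs are in Appendices C, D and E. Numerically, $s_c\approx107$. The three terms of $E^+$ correspond to three ways of failing.

1. For $E_0$, two targets happen to be projected close together.
2. For $E_1$, a common target sits at the center of a cloud of rare ones. Since $E_1\sim s^2/16$ and $E_0\sim s/8$ as $s\to0$, balancing improves the exponent by an unbounded factor for weak signals. Our instances for this term have $d_{\min}\to0$, with the strengths scaled to keep $s$ fixed.
3. For $E_2$, many targets share one cloud, and one of them is projected unusually near its center.

Evaluating the formulas gives the following values.

| $s$ | 2 | 9 | 40 | 200 |
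|---|---|---|---|---|
| Minimax exponent $E_0$ | 0.173 | 0.426 | 0.761 | 1.154 |
| MAP exponent | 0.074 | 0.308 to 0.309 | 0.681 | 1.154 |

## 5 Conclusion

The worst-case pFDR of compressive dictionary detection can be made exponentially small in $K$, uniformly over priors and dictionary sizes. A random projection followed by the balanced detector attains the optimal exponent at every growth rate, while the MAP detector attains the size-free exponent only for $s\ge s_c$. We have not determined the MAP exponent throughout $6<s<12$, and our converses do not cover bounded $N/K$.

## Appendix A. Proof of Theorem 1

Let $\delta$ be the right side of (5), and suppose first that $|\mathcal S|\ge2$.

*Choice of the matrix.* Put $q_j=p_j/p(\mathcal S)$. Since $q_j+q_l\le1$ for $j\ne l$,
$$\sum_{j<l}w_jw_l=\sum_{j<l}\frac{q_jq_l}{(1-q_j)(1-q_l)}\le\sum_{j<l}q_jq_l\Big(\frac1{1-q_j}+\frac1{1-q_l}\Big)=1.\tag{7}$$
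Let $A=\sqrt{N/K}\,U$, where $U$ is uniformly distributed among $K\times N$ matrices with orthonormal rows. For a unit vector $e$ and an independent $X\sim\chi_N^2$, we have $X\|Ue\|^2\sim\chi_K^2$. Jensen's inequality in $X$ gives $\mathbb E\exp(-cN\|Ue\|^2)\le(1+2c)^{-K/2}$ for $c\ge0$. Hence $\mathbb E\kappa_{jl}^t\le(1+ts/4)^{-K/2}$ for $t>0$.

Take $t=2/(1+\theta)\le2$. By Hölder's inequality and (7),
$$\mathbb E\sum_{j<l}\Gamma_{jl}^t\le\binom m2^{1-t/2}(1+ts/4)^{-K/2}.$$
Fix a realization for which the sum is at most its mean. The Perron eigenvalue $\rho$ of $\Gamma$ then satisfies
$$\rho\le\|\Gamma\|_F\le\sqrt2\Big(\sum_{j<l}\Gamma_{jl}^t\Big)^{1/t}\le\delta/2.$$

*Analysis of the detector.* Let $j\in\mathcal S$. The union and Bhattacharyya bounds, with $\alpha_i\ge\alpha_{\min}$, give
$$\mathbb P(\hat\jmath_i\ne j\mid f_i^*=f^{(j)})\le\sum_{l\in\mathcal S\setminus\{j\}}\sqrt{\frac{\omega_l}{\omega_j}}\,\kappa_{jl}=\frac{(\Gamma h)_j}{w_jh_j}=\frac\rho{w_j}.$$
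Thus $a_{ij}\le\rho\,(p(\mathcal S)-p_j)$. Since $w_l\ge p_l\ge\delta$, every target in $\mathcal S$ is labeled correctly with conditional probability at least $1/2$. Hence $r_{ij}\ge\frac12(p(\mathcal S)-p_j)$, and $a_{ij}/r_{ij}\le2\rho\le\delta$. For $j\notin\mathcal S$ the ratio is $p_j<\delta$. Now apply (2).

*The case $|\mathcal S|\le1$.* Number the targets so that $p_j<\delta$ for $j\ge2$, and take any admissible $A$ with $Af^{(1)}\ne Af^{(2)}$. Use $\omega_1=p_1$, $\omega_2=\varepsilon p_2$ and all other weights zero. Comparing the two weighted densities on the rejection region gives $a_{i1}\le\varepsilon r_{i1}$, with $r_{i1}>0$. Also $a_{i2}\le p_2<\delta$, and $r_{i2}\to1$ as $\varepsilon\to0$. Every other target has ratio $p_j$. A small $\varepsilon$ therefore suffices. ∎

## Appendix B. Proof of Theorem 2

**Achievability.** With $v_\theta=(1+\frac{s}{2(1+\theta)})^{-1}$, the exponent supplied by (5) is
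$$\tfrac{1+\theta}4\log(1/v_\theta)-\theta R=\tfrac12\psi(v_\theta)+\tfrac18sv_\theta+\theta\big(\tfrac12\psi(v_\theta)-R\big).$$
As $\theta$ increases from $0$ to $\infty$, $\frac12\psi(v_\theta)$ decreases from $R_0$ to $0$. If $R<R_0$, choose $\theta$ with $\psi(v_\theta)=2R$. Otherwise take $\theta=0$. This gives $E(s,R)$.

It also shows that the converse will follow once we construct, for each $v\in(0,1)$ with $\psi(v)<2R$, instances whose exponent is at most $\frac12\psi(v)+\frac18sv$ up to an arbitrarily small error.

**Preliminaries.** These are used again in Appendix D. Let $N'=N-1$, and let $x_1,\dots,x_m\in\mathbb R^{N'}$ have mutual squared distances at least $sN$. For $\Lambda\ge\max_j\|x_j\|$, set
$$f^{(j)}=\Lambda^{-1}\Big(x_j,\sqrt{\Lambda^2-\|x_j\|^2}\Big),\qquad\alpha_i=\Lambda\sqrt{K/N}.$$
This instance has separation $s$. For admissible $A$, write $\sqrt{K/N}A=[B\ \ b]$, so that $\|B\|\le1$ and $\|b\|\le1$. Then
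$$\alpha_iAf^{(j)}=Bx_j+\sqrt{\Lambda^2-\|x_j\|^2}\;b.\tag{8}$$
For points of equal norm the last term is a common shift, which we subtract. We can factor $B=WU$, where $U$ has $K$ orthonormal rows and $\|W\|\le1$.

Let $\Theta$ be uniform on the sphere of radius $\sqrt{N'}$ in $\mathbb R^{N'}$. Two facts follow from $K/N\to0$.

**(F1)** For fixed $C$, the density of $U\Theta$ is $e^{o(K)}\phi(z)$, uniformly on $\|z\|^2\le CK$. This is Stirling's formula applied to that density,
$$\frac{\Gamma(N'/2)}{\Gamma((N'-K)/2)\,(\pi N')^{K/2}}\Big(1-\frac{\|z\|^2}{N'}\Big)^{(N'-K-2)/2}.$$

**(F2)** With probability tending to one, $e^{O(K)}$ independent copies of $\Theta$ have all pairwise inner products $o(N)$. This follows from $\mathbb P(|\langle\Theta,\Theta'\rangle|>\varepsilon N')\le2e^{-\varepsilon^2N'/2}$.

**A close pair for one projection.** Fix $U$ and a small $\eta>0$. Let $Q$ be the law of $(Z,Z')$ under which $Z+Z'\sim\mathcal N(0,2\mathbf I)$ and $Z-Z'\sim\mathcal N(0,2v\mathbf I)$ are independent. Let $\mathcal T$ be the set of $(z,z')$ for which $\|z\|^2$, $\|z'\|^2$ and $\|z-z'\|^2$ are within $K^{2/3}$ of their $Q$-means. Then $Q(\mathcal T)\to1$. On $\mathcal T$, the joint and marginal densities satisfy
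$$\frac{Q(z,z')}{\phi(z)\phi(z')}=e^{K\psi(v)+o(K)},\qquad\frac{Q(z)}{\phi(z)}=e^{K\psi((1+v)/2)+o(K)}\le e^{K\psi(v)/2+o(K)}.$$
The last step uses the convexity of $\psi$ and $\psi(1)=0$. By (F1),
$$\varpi:=\mathbb P\big((U\Theta,U\Theta')\in\mathcal T\big)=e^{-K\psi(v)+o(K)},\qquad\varpi^*:=\sup_z\mathbb P\big((z,U\Theta')\in\mathcal T\big)\le e^{-K\psi(v)/2+o(K)}.$$

A *group* consists of two lists, each of $n=\lceil e^{K(\psi(v)/2+\eta)}\rceil$ independent copies of $\Theta$. Count the pairs, one point from each list, that project into $\mathcal T$. The count has mean $n^2\varpi$ and variance at most $n^2\varpi+2n^3\varpi\varpi^*=o(n^4\varpi^2)$. For large $K$, it is positive with probability at least $1/2$.

**A close pair for every projection.** Take $n'=\lceil e^{\eta K}\rceil$ independent groups. For fixed $U$, all of them fail with probability at most $2^{-n'}$. The matrices with orthonormal rows have a $1/N$-net in operator norm of size at most $(1+2N)^{KN}=\exp(e^{o(K)})$. Passing to the nearest net point moves each $U\Theta$ by at most $N^{-1/2}$. So, with probability tending to one, every $U$ has a pair with
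$$\|U(\Theta-\Theta')\|^2\le(2v+o(1))K.$$

Fix a realization with this property and (F2). Use the $m=2nn'$ points $\sqrt r\,\Theta$, where $r=s/2+\eta$, with equal priors. They have the required separation, and $m\le e^{KR}$ for small $\eta$ and large $K$.

For every admissible $A$, two of the means (8) are at a distance $\Delta$ with $\Delta^2\le(2rv+o(1))K$. Any classifier mislabels one of these two targets with conditional probability at least $\mathbb P(\mathcal N(0,1)>\Delta/2)$. By (2),
$$\mathrm{pFDR}_{\max}\ge\exp\Big(-K\big(\tfrac12\psi(v)+2\eta+\tfrac14rv+o(1)\big)\Big).$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

We first estimate the effect of one row of a Gaussian matrix. We then show that a matrix with a large miss probability would need more relative entropy, summed over its rows, than is available.

Writing $\phi_{1+r}$ for the density of $\mathcal N(0,1+r)$, we use the identity
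$$\int_{\mathbb R}\phi(z)^\lambda\phi_{1+r}(z-\xi)^{1-\lambda}dz=\exp\Big(-C_\lambda(r)-\frac{\lambda(1-\lambda)\xi^2}{2(1+\lambda r)}\Big).\tag{9}$$
Note that $C_\lambda(r)$ is nondecreasing in $r$.

Fix $\lambda\in(0,1)$. For a finitely supported law $\pi$ on $\mathbb R^N$ and $g\in\mathbb R^N$, define
$$q_{\pi,g}(z)=\int\phi(z-\langle g,u\rangle)\,\pi(du),\qquad H(\pi,g)=\int\phi^\lambda q_{\pi,g}^{1-\lambda}\in(0,1],$$
$$\Psi(\pi)=-\lambda\log\mathbb E_{g\sim\mathcal N(0,\mathbf I)}H(\pi,g)^{1/\lambda}\ge0.$$

**Lemma 1 (One measurement).** *Given $s,b_0,\lambda$ and $\varepsilon>0$, there is $\varepsilon'>0$, independent of $N$, with the following property. Suppose that the atoms of $\pi$ satisfy $s\le\|u\|^2\le b_0$, have mutual squared distances at least $s$, and have masses at most $\varepsilon'$. Suppose also that the covariance matrix of the vector $(u,\|u\|^2)$ has Frobenius norm at most $\varepsilon'$. Then*
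$$\Psi(\pi)\ge\min\{F_1(\lambda),F_2(\lambda)\}-\varepsilon.$$

*Proof.* Otherwise there is a sequence of counterexamples with $\varepsilon'\to0$. Let $c$ be the mean of $\pi$ and $w=u-c$. Along a subsequence, $\|c\|^2\to b$ and $\mathbb E_\pi\|w\|^2\to r$. Clearly $b+r\ge s$. For independent draws, $2\mathbb E\|w\|^2=\mathbb E\|u-u'\|^2\ge s(1-\varepsilon')$, so $r\ge s/2$. (This is the argument behind Rankin's simplex bound.)

The covariance hypothesis gives $\mathbb E\langle w,w'\rangle^2\to0$. It also shows that $\|w\|^2=\|u\|^2-2\langle c,u\rangle+\|c\|^2$ has variance tending to zero. Hence $\chi_g(t)=\mathbb E_\pi e^{\mathrm it\langle g,w\rangle}$ satisfies
$$\mathbb E_g\chi_g(t)=\mathbb Ee^{-t^2\|w\|^2/2}\to e^{-rt^2/2},\qquad\mathbb E_g|\chi_g(t)|^2=\mathbb Ee^{-t^2\|w-w'\|^2/2}\to e^{-rt^2}.$$
Thus $\chi_g(t)\to e^{-rt^2/2}$ in $L^2$ for each $t$. By Fourier inversion, with $e^{-t^2/2}$ as dominating factor,
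$$\sup_z|q_{\pi,g}(z+\langle g,c\rangle)-\phi_{1+r}(z)|\to0\quad\text{in probability}.$$
Both functions are densities, so their $L^1$ distance also tends to zero in probability. By Hölder's inequality, replacing $q$ by $q'$ changes $\int\phi^\lambda q^{1-\lambda}$ by at most $\|q-q'\|_1^{1-\lambda}$. Using (9) and integrating over $\langle g,c\rangle\sim\mathcal N(0,\|c\|^2)$, we obtain
$$\Psi(\pi)\to F(b,r):=C_\lambda(r)+\frac\lambda2\log\Big(1+\frac{(1-\lambda)b}{1+\lambda r}\Big).$$

If $r\ge s$, then $F(b,r)\ge F_1(\lambda)$. Otherwise $F(b,r)\ge F(s-r,r)$, and
$$\frac d{dr}F(s-r,r)=\frac{\lambda(1-\lambda)\big[(1-2\lambda)r(s-r)-1-\lambda s\big]}{2(1+r)(1+\lambda r)\big(1+\lambda r+(1-\lambda)(s-r)\big)}.\tag{10}$$
On $[s/2,s]$ this can change sign only from positive to negative. The minimum is therefore at an endpoint, where the values are $F_2(\lambda)$ and $F_1(\lambda)$. This contradicts the choice of the sequence. ∎

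The next lemma is Eldan's theorem [11]. It follows from [12, Theorem 1] by taking the noise covariance to be $\mathbf I/h$ and taking traces.

**Lemma 2 (Decomposition).** *Let $X$ be a random vector with $\|X\|^2\le b_1$, and let $h>0$. Let $Y=(\tau,\sqrt{\tau h}\,X+\zeta)$, where $\tau$ is uniform on $[1,2]$, $\zeta$ is standard Gaussian, and $X,\tau,\zeta$ are independent. Then $I(X;Y)\le hb_1$ and $\mathbb E\|\mathrm{Cov}(X\mid Y)\|_F^2\le b_1/h$.*

Now let $x_1,\dots,x_m\in\mathbb R^N$ have mutual squared distances at least $s$. Let $G$ be a $K\times N$ standard Gaussian matrix with rows $g_1,\dots,g_K$. For a set $\mathcal L$ of indices not containing $j$, put
$$\beta_j(\mathcal L)=\int_{\mathbb R^K}\min\Big\{p_j\phi(z),\ \sum_{l\in\mathcal L}p_l\,\phi\big(z-G(x_l-x_j)\big)\Big\}dz.$$
This is subadditive in $\mathcal L$ and at most $p_j$. Write $\beta_j$ when $\mathcal L$ contains every $l\ne j$.

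**Lemma 3.** *For $0<E<E^-$, we have $\mathbb P(\max_j\beta_j>2e^{-KE})\to0$ as $K\to\infty$, uniformly in $N$, $m$, the points and the priors.*

*Proof.* Choose $\lambda\in(0,1)$ with $\min\{F_1(\lambda),F_2(\lambda)\}>E$, and put $\eta=(E_0-E)/2>0$.

*Step 1: distant targets and single competitors.* Let $\mathcal L_j=\{l\ne j:\|x_l-x_j\|^2\le b_0\}$, and let $\mathcal L_j'$ contain the other $l\ne j$. Splitting the integral at $\|z\|^2=K\sqrt{1+b_0}$ gives
$$\mathbb E\beta_j(\mathcal L_j')\le\mathbb P\big(\chi_K^2>K\sqrt{1+b_0}\big)+\mathbb P\big(\chi_K^2\le K/\sqrt{1+b_0}\big)\le2e^{-3KE}$$
for a large constant $b_0$. At most $e^{KE}$ indices have $p_j>e^{-KE}$. By Markov's inequality, $\max_j\beta_j(\mathcal L_j')\le e^{-KE}$ with probability at least $1-2e^{-KE}$.

Next, $\beta_j(\{l\})\le\sqrt{p_jp_l}\,e^{-\|G(x_l-x_j)\|^2/8}$, so $\mathbb E\sum_{j\ne l}\beta_j(\{l\})^2\le e^{-2KE_0}$. With probability at least $1-e^{-2\eta K}$, therefore,
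$$\beta_j(\{l\})\le e^{-K(E+\eta)}\quad\text{for all }j\ne l.\tag{11}$$

Let $\mathcal E$ be the event that (11) holds and $\max_j\beta_j(\mathcal L_j)>e^{-KE}$. It remains to show that $\mathbb P(\mathcal E)\to0$ uniformly. Suppose instead that $\mathbb P(\mathcal E)\ge c_0>0$ along a sequence of configurations with $K\to\infty$.

*Step 2: change of measure.* From now on, $G$ is drawn conditionally on $\mathcal E$, and $J=J(G)$ is the first index maximizing $\beta_j(\mathcal L_j)$. Put $u_l=x_l-x_J$ and $q(z)=\sum_{l\in\mathcal L_J}p_l\phi(z-Gu_l)$. Given $G$, draw $(Z,L)\in\mathbb R^K\times\mathcal L_J$ from the density
$$\mu(z,l)=\frac{\min\{p_J\phi(z),q(z)\}}{\beta_J(\mathcal L_J)}\cdot\frac{p_l\phi(z-Gu_l)}{q(z)}.$$
By the definition of $\mathcal E$,
$$\sum_l\mu(z,l)\le e^{KE}p_J\phi(z),\qquad\mu(z,l)\le e^{KE}p_l\phi(z-Gu_l),\qquad\int\mu(z,l)\,dz\le e^{-\eta K}.\tag{12}$$
The third bound follows by integrating the minimum of the first two and using (11).

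Write $D(X\mid V\,\|\,\nu)$ for the expected relative entropy of the conditional law of $X$ given $V$ with respect to $\nu$, which may depend on $V$. By the first bound in (12), the density of $(J,G,Z)$ is at most $c_0^{-1}e^{KE}p_J\phi(G)\phi(Z)$. The chain rule gives
$$D(G,Z\mid J\,\|\,\phi)\le KE+\log(1/c_0).\tag{13}$$
Since $J$ is a function of $G$, we have $I(L;G\mid J)\le I(L;G)\le D(L\mid G\,\|\,p)$. The second bound in (12) therefore gives
$$I(L;G\mid J)+D\big(Z\mid G,L\,\|\,\phi(\cdot-Gu_L)\big)\le KE.\tag{14}$$

*Step 3: side information.* Let $X=(u_L,\|u_L\|^2)$, so that $\|X\|^2\le b_1:=b_0+b_0^2$. Generate $Y$ from $X$ as in Lemma 2, with $h=\sqrt K$ and fresh randomness. Let $\mathcal F_k=\sigma(J,Y,g_1,\dots,g_k)$, and let $\pi_k$ be the conditional law of $u_L$, or equivalently of $L$, given $\mathcal F_k$. Lemma 2, applied conditionally on $(J,g_1,\dots,g_k)$ for $0\le k\le K$, yields
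$$\mathbb E\|\mathrm{Cov}(X\mid\mathcal F_k)\|_F^2\le b_1/\sqrt K,\qquad I(L;Y\mid J)\le b_1\sqrt K,\qquad I(L;Y\mid G)\le b_1\sqrt K.\tag{15}$$

Let $\gamma$ be the best probability of guessing $L$ from $(G,Y)$. If $L$ and $Y$ were conditionally independent given $G$, the same guess would succeed with probability at most $e^{-\eta K}$, by (12). Data processing gives $\gamma\eta K-\log2\le I(L;Y\mid G)$. Hence $\mathbb E\max_l\pi_k(l)\le\gamma=O(K^{-1/2})$ for every $k$.

By Markov's inequality, each $\pi_k$ satisfies the hypotheses of Lemma 1 with probability $1-o(1)$, uniformly in $k$, for any fixed $\varepsilon'$. Since $\Psi\ge0$,
$$\frac1K\sum_{k=1}^K\mathbb E\Psi(\pi_{k-1})\ge\min\{F_1(\lambda),F_2(\lambda)\}-o(1).\tag{16}$$

*Step 4: summing over rows.* Conditioning (13) also on $Y$ increases its left side by $I(G,Z;Y\mid J)\le I(L;Y\mid J)=o(K)$. Relative entropy to a product measure dominates the sum over coordinates, and dropping conditioning variables on which the reference measure does not depend can only decrease it. With the chain rule, this gives
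$$\sum_k\big[D(g_k\mid\mathcal F_{k-1}\,\|\,\phi)+D(Z_k\mid\mathcal F_k\,\|\,\phi)\big]\le KE+o(K).\tag{17}$$

Next compare the law of $(L,Z_k)$ given $\mathcal F_k$ with $\pi_{k-1}(l)\,\phi(z-\langle g_k,u_l\rangle)$. By data processing,
$$D(Z_k\mid\mathcal F_k\,\|\,q_{\pi_{k-1},g_k})\le I(L;g_k\mid\mathcal F_{k-1})+D\big(Z_k\mid\mathcal F_k,L\,\|\,\phi(\cdot-\langle g_k,u_L\rangle)\big).$$
The variable $Y$ is independent of $(G,Z)$ given $(J,L)$. So the first terms on the right sum to $I(L;G\mid J,Y)\le I(L;G\mid J)$. By the two properties used for (17), the second terms sum to at most the second term of (14). Therefore
$$\sum_kD(Z_k\mid\mathcal F_k\,\|\,q_{\pi_{k-1},g_k})\le KE.\tag{18}$$

For any law $\nu$ on $\mathbb R$ and any law $\nu'$ on $\mathbb R^N$, the Gibbs variational inequality gives
$$\lambda D(\nu\|\phi)+(1-\lambda)D(\nu\|q_{\pi,g})\ge-\log H(\pi,g),\qquad\lambda D(\nu'\|\phi)-\mathbb E_{g\sim\nu'}\log H(\pi,g)\ge\Psi(\pi).$$
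Apply these with $\pi=\pi_{k-1}$, the first given $\mathcal F_k$ and the second given $\mathcal F_{k-1}$. Adding $\lambda$ times (17) to $1-\lambda$ times (18), we find $\sum_k\mathbb E\Psi(\pi_{k-1})\le KE+o(K)$. This contradicts (16). ∎

**Completion of the proof.** Fix $\varepsilon>0$ and let $A=G/((1+\varepsilon)\sqrt K)$, with $G$ again standard Gaussian. Since $\mathbb P(\|G\|>\sqrt N+\sqrt K+t)\le e^{-t^2/2}$ [17] and $N/K\to\infty$, this matrix is admissible with probability tending to one. The images $Af^{(j)}$ are almost surely distinct. Apply Lemma 3 to $x_j=\alpha_{\min}f^{(j)}/((1+\varepsilon)\sqrt K)$, with $s/(1+\varepsilon)^2$ in place of $s$.

When the MAP detector rejects $j$, the weighted density of $j$ is at most the sum of the others. So $a_{ij}$ is at most the Bayes error for testing $j$ against the rest at strength $\alpha_i$. That error is at most $\beta_j$, because an observation of strength $\alpha_{\min}$ can be simulated by scaling $y_i$ and adding noise. Since $E^-$ is continuous in $s$, letting $\varepsilon\to0$ and $E\to E^-$ slowly gives $a_K$.

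Each $j$ has a competitor $l$ with $p_l\ge p_{(2)}$, so $r_{ij}\ge p_l-a_{il}\ge p_{(2)}-a_K$. With equal priors, a target $l\ne j$ is labeled $j$ with probability at most $1/2$, so $r_{ij}\ge\frac12(1-1/m)\ge\frac14$. Both pFDR bounds now follow from (2). ∎

## Appendix D. Proof of Theorem 4

For the term $E_0$, take the instance of Appendix B, halve its priors, and add two further random points of prior $1/4$ each. The lower bound, which holds for every classifier, loses only a factor of two.

For the other terms, fix a small $\eta>0$. Let $r=s+\eta$ for $E_1$ and $r=s/2+\eta$ for $E_2$. The constants $c_1,\dots,c_4$ below depend only on $r$, and all $o(K)$ terms are uniform in $A$.

**The cloud.** For each integer $0\le t\le c_4K$, draw $\lceil e^{t+\eta K}\rceil$ independent points $\sqrt r\,\Theta$, called *level $t$*. Divide a total prior of $1/4$ equally among the levels, and equally within each level. A point of level $t$ has prior $e^{-t-\eta K+o(K)}$. For $E_1$, add the point $x_0=0$ with prior $e^{-4\eta K}$. In both cases, split the remaining mass equally between two more random points $\sqrt r\,\Theta$. Then $p_{(2)}\ge1/4$, and (F2) gives the required separation. Take $\Lambda=rN'$ in (8).

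By the $\varepsilon$-net theorem [15], for a class of VC dimension $d$, a sample of size $O(\varepsilon^{-1}(d\log(2d/\varepsilon)+\log(1/\delta)))$ meets every member of probability at least $\varepsilon$, except with probability $\delta$. Sublevel sets of quadratic polynomials on $\mathbb R^{N'}$ have $d\le N^2=e^{o(K)}$. We may therefore fix a realization with the following property.

**(N)** For every level $t$, each such sublevel set that contains $\sqrt r\,\Theta$ with probability at least $e^{-t}$ contains a point of level $t$.

Fix an admissible $A$ and write $B=WU$. Let $\tilde q$ be the density of $\mathcal N(0,\mathbf I+rWW^T)$, and let $c_1=4(1+2r)$. We claim that for large $K$,
$$\max_{l\text{ in the cloud}}p_l\,\phi(y-Bx_l)\ge e^{-2\eta K}\tilde q(y)\qquad\text{whenever }\|y\|^2\le c_1K.\tag{19}$$

For such $y$ we have $\tilde q(y)=\int\phi(y-\sqrt rWz)\phi(z)\,dz\ge e^{-c_2K}$. For large $c_3$, the region $\|z\|^2>c_3K$ contributes at most half of this integral. On the rest, $\lceil\|y-\sqrt rWz\|^2\rceil$ takes only $O(K)$ values. By (F1), one of these values $a$ satisfies
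$$(2\pi)^{-K/2}e^{-a/2}\varpi\ge e^{-o(K)}\tilde q(y),\qquad\text{where }\varpi=\mathbb P\big(\|y-\sqrt rB\Theta\|^2\le a\big).$$
In particular, $t=\lceil\log(1/\varpi)\rceil$ is a level if $c_4\ge c_2+1$. By (N), that level has a point with $\|y-Bx_l\|^2\le a$. Its prior is $\varpi e^{-\eta K+o(K)}$, which proves (19).

**The miss probability of one target.** Suppose that target $j$ has mean $\xi$ with $\|\xi\|^2\le rK$, and that $t_0:=\log p_j+3\eta K\le0$. Put $\ell(y)=\log(\tilde q(y)/\phi(y-\xi))$. For $\lambda\in[0,1]$, let $P_\lambda$ have density $\phi(y-\xi)^\lambda\tilde q(y)^{1-\lambda}/H_\lambda$, where $H_\lambda$ normalizes.

The law $P_\lambda$ is Gaussian, with covariance at most $(1+r)\mathbf I$ and mean of norm at most $\|\xi\|$. Also $\|\nabla\ell(y)\|\le\|y\|+\|\xi\|$. So $\mathbb E_\lambda\|y\|^2\le c_1K/4$, and the Gaussian Poincaré inequality gives $\mathrm{Var}_\lambda\,\ell=O(K)$. For large $K$, the event
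$$\Omega_\lambda=\{\|y\|^2\le c_1K,\ |\ell-\mathbb E_\lambda\ell|\le K^{2/3}\}$$
thus has $P_\lambda$-probability at least $1/2$.

At $\lambda=0$, the mean of $\ell$ is a relative entropy, so it is at least $0\ge t_0$. By continuity, either some $\lambda$ has $\mathbb E_\lambda\ell=t_0$, or $\mathbb E_1\ell>t_0$, in which case we take $\lambda=1$. On $\Omega_\lambda$ we then have $p_j\phi(y-\xi)<e^{-2\eta K}\tilde q(y)$, so the MAP detector rejects $j$ by (19). Since $\phi(y-\xi)\,dy=H_\lambda e^{-(1-\lambda)\ell}\,dP_\lambda$, both cases give
$$a_{ij}\ge p_j^\lambda H_\lambda\,e^{-3\eta K-o(K)}.\tag{20}$$
Let $\sigma_k\le1$ be the singular values of $W$, and let $\xi_k$ be the coordinates of $\xi$ in its left singular basis. By (9),
$$-\log H_\lambda=\sum_k\Big[C_\lambda(r\sigma_k^2)+\frac{\lambda(1-\lambda)\xi_k^2}{2(1+\lambda r\sigma_k^2)}\Big].\tag{21}$$

**The term $E_1$.** Take the target $x_0=0$. By (8), $\|\xi\|\le\Lambda-\sqrt{\Lambda^2-rN'}\le1$. Then (20) and (21) give
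$$-\tfrac1K\log a_{i0}\le\max_\lambda C_\lambda(r)+7\eta+o(1).$$

**The term $E_2$.** Let $\lambda_*\in(0,1)$ maximize $\bar F(\lambda)=\frac{1-\lambda}2\log(1+\lambda r)$, and put $v=(1+\lambda_*r)/(1+r)$. By (F1), $\mathbb P(\|U\Theta\|^2\le vK)=e^{-K\psi(v)+o(K)}$. Take $c_4\ge\psi(v)+1$. By (N), level $\lceil K(\psi(v)+3\eta)\rceil$ contains a point $x_j$ with $\|Ux_j\|^2\le rvK$. Its prior is $e^{-K(\psi(v)+4\eta+o(1))}$, and its mean is $\xi=WUx_j$.

Since $\sigma^2/(1+\lambda r\sigma^2)\le1/(1+\lambda r)$ for $\sigma\le1$, (20) and (21) give
$$-\tfrac1K\log a_{ij}\le\max_\lambda\tilde F(\lambda)+7\eta+o(1),\qquad\tilde F(\lambda)=\lambda\psi(v)+C_\lambda(r)+\frac{\lambda(1-\lambda)rv}{2(1+\lambda r)}.$$
For fixed $\lambda$, the minimum of this expression over $v$ is $\bar F(\lambda)$, attained at $(1+\lambda r)/(1+r)$. Thus $\tilde F\ge\bar F$ with equality at $\lambda_*$, and so $\tilde F'(\lambda_*)=0$. As $\tilde F$ is concave, $\max\tilde F=\max\bar F$.

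Applying (2) and letting $\eta\to0$ slowly proves the theorem. ∎

## Appendix E. Proof of Corollary 1

Both $F_1$ and $F_2$ are strictly concave. Let $\lambda_1$ and $\lambda_2$ be their maximizers.

*The case $s\le6$.* The function $2F_1'(1/3)=3s/(3+s)-\log(1+s)$ vanishes at $s=0$, increases up to $s=3$, and then decreases to $2-\log7>0$ at $s=6$. Hence $\lambda_1\ge1/3$ and $(1-2\lambda_1)s\le2$. At $r=s/2$, the bracket in (10) equals $(1+s/2)((1-2\lambda)s/2-1)$. For $\lambda=\lambda_1$ it is therefore nonpositive throughout $[s/2,s]$. So $F_1(\lambda_1)\le F_2(\lambda_1)$, which gives $\max\min\{F_1,F_2\}=E_1\le E_2$.

*The case $s\ge12$.* With $y=1+3s/16\ge13/4$, we have $2F_2'(3/8)=\frac53(1-1/y)-\log y$. This is negative at $y=13/4$ and decreasing beyond it, so $\lambda_2\le3/8$.

Let $\Delta(\lambda,s)=2(F_1-F_2)$. Its derivative in $s$ has the sign of $(1-\lambda)s-1$, so it suffices to show that $\Delta(\lambda,12)>0$ on $(0,3/8]$. At $s=12$,
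$$(1+12\lambda)^2\,\partial_\lambda^2\Delta=(48+36\lambda)\Big(\frac{1+12\lambda}{1+6\lambda}\Big)^2-144$$
is increasing, so $\partial_\lambda\Delta$ first decreases and then increases. Moreover, $\Delta$ vanishes at $\lambda=0$ and $\lambda=1$, and $\Delta(3/8,12)=\frac54\log2-\log\frac{26}{11}>0$. A nonpositive value in $(0,3/8)$ would make $\partial_\lambda\Delta$ successively nonpositive, positive and negative, which is impossible. Thus $F_1(\lambda_2)\ge F_2(\lambda_2)$, and $\max\min\{F_1,F_2\}=E_2\le E_1$.

*The threshold.* Put $x=\log(1+s/2)$. Then
$$\frac{E_2}{E_0}=2\max_\lambda\,(1-\lambda)\frac{\log(1-\lambda+\lambda e^x)}x.$$
For $\lambda\in(0,1)$, the logarithm is strictly convex in $x$ and vanishes at $0$. So $E_2/E_0$ is continuous and strictly increasing, and it tends to $2$ as $s\to\infty$. At $s=12$, the inequality $\log(1+t)\le\sqrt t$ gives $2E_2\le2\sqrt2/3<\frac12\log7=2E_0$. Hence $s_c$ exists, is unique and exceeds $12$.

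For $s\ge s_c$ we obtain $E^-=E_0$, and for $s<s_c$ we obtain $E^+\le E_2<E_0$. By the first paragraph of Appendix D, the minimax exponent over instances with $p_{(2)}\ge1/4$ is still $E_0$. Theorems 3 and 4 complete the proof. ∎
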